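# A Decomposition Method with Purely Logarithmic Regularization for Bounded or Affine Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the subproblems of the alternating direction method (ADM) are regularized by logarithmic-quadratic proximal (LQP) terms, the logarithmic part keeps the iterates positive and a dominant quadratic part secures convergence. We show that the quadratic part can be deleted for two large classes of solvable, separable, monotone variational inequalities in finite dimensions. The parameters are constant and the subproblems are solved exactly. The resulting method converges if the feasible set is bounded, and more generally if neither constraint matrix annihilates a nonzero nonnegative vector. The residual of the $k$th iterate is then $o(1/\sqrt k)$. For nonzero constraint matrices, this condition is also necessary for a stability bound that is uniform in the mappings. For affine mappings, the method converges R-linearly with no condition on the constraint matrices.

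**Key words.** variational inequality, alternating direction method, interior proximal method, second order homogeneous kernel, convergence rate

**AMS subject classifications.** 47J20, 65K15, 90C25, 90C33

## 1. Introduction

We consider the separable variational inequality (VI) of finding $(x^*,y^*)\in\Omega$ with

$$(x-x^*)^Tf(x^*)+(y-y^*)^Tg(y^*)\ge0\quad\forall (x,y)\in\Omega,\tag{1.1}$$

$$\Omega=\{(x,y)\in\mathcal R^n_+\times\mathcal R^m_+\mid Ax+By=b\}.\tag{1.2}$$

Here $b\in\mathcal R^l$, the mappings $f$ and $g$ are continuous and monotone on the respective orthants, and a solution is assumed to exist.

The alternating direction method (ADM) [9] treats $f$ and $g$ one at a time. Its subproblems are complementarity problems, and they remain so when quadratic proximal terms are added [8, 10]. Yuan and Li [20] turned them into systems of equations by using the logarithmic-quadratic proximal (LQP) term of Auslender, Teboulle, and Ben-Tiba [1],

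$$R\big[(x-x^k)+\mu(x^k-X_k^2x^{-1})\big],\qquad \mu\in(0,1).\tag{1.3}$$

In (1.3), $R$ is a positive diagonal matrix, $X_k=\operatorname{diag}(x^k)$, and the inverse is componentwise. Convergence rates and extensions of this method were obtained in [3, 17], again for $\mu<1$.

Only the second summand of (1.3) is needed to make the subproblems equations. The first one is there for the convergence proof: it absorbs the error caused by the second, so that the iterates are Fejér monotone. This mechanism was formulated as a relative error criterion in [5]. The double regularizations of [16] allow more kernels, but keep a quadratic part of at least equal weight. Kernels with no quadratic part are older. They are dual to the exponential and modified barrier multiplier methods with dynamic scaling, and they were analyzed for convex minimization [2, 4, 18], where an objective function decreases. A monotone VI has no such function. Other interior versions of the ADM [7, 19] drive a barrier parameter to zero in an outer loop.

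In this paper, we ask how much quadratic regularization the decomposition method needs. We replace the first summand of (1.3) by an arbitrary positive semidefinite term, the main case being zero. In that case the results are as follows.

- If $A$ and $B$ have no nonzero nonnegative null vectors, in particular if $\Omega$ is bounded, then the whole sequence converges and its residual is $o(1/\sqrt k)$ (Theorem 4.2). No rank condition, strict monotonicity, or paramonotonicity is needed.
- For $A\ne0$ and $B\ne0$, the same condition is necessary for a stability bound independent of $f$, $g$, and $b$ (Theorem 4.3).
- If $f$ and $g$ are affine, the sequence converges R-linearly for all $A$ and $B$ (Theorem 5.1).

The argument also gives convergence of the purely logarithmic proximal point method on polytopes (Corollary 4.4).

The Fejér argument of [20] is not available here. We show instead that a certain measure of the step decreases, in analogy with the result of He and Yuan [11] for the classical ADM. If it decreases slowly, the trajectory contains many long chords. Chords from distant periods can be chosen almost orthogonal, so the dimension limits the number of slow periods. Using the dimension in this way is in the spirit of the length estimates for descent curves in [13].

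Section 2 states the method, and section 3 establishes its descent properties. Nonlinear mappings are treated in section 4 and affine mappings in section 5. Section 6 concludes.

## 2. The method

Let $\nu$ be a probability measure on $[0,\infty)$ with $\int s^{-1}d\nu(s)=\infty$. For $\alpha,\beta>0$, define

$$\delta(\alpha,\beta)=\int\frac{(1+s)\alpha(\beta-\alpha)}{\beta+s\alpha}\,d\nu(s).\tag{2.1}$$

The point mass at zero gives $\delta=\alpha-\alpha^2/\beta$, the logarithmic term of (1.3). The measure $(1+s)^{-2}ds$ gives $\delta=\alpha\log(\beta/\alpha)$, the kernel associated with the exponential multiplier method.

The function $\delta(\alpha,\cdot)$ is continuous and strictly increasing, and it tends to $-\infty$ at zero. With $d=\beta-\alpha$, the integrand in (2.1) equals $d-d^2/(\beta+s\alpha)$. Hence

$$\frac{\alpha}{\beta}\,d=d-\frac{d^2}{\beta}\le\delta(\alpha,\beta)\le d.\tag{2.2}$$

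We apply $\delta$ to vectors componentwise. Let $H$ be symmetric positive definite, let $R$ and $S$ be positive diagonal matrices, and let $P$ and $Q$ be symmetric positive semidefinite, possibly zero.

**A logarithmic decomposition method for VI (1.1)–(1.2).**

*Step 0.* Choose $w^0=(x^0,y^0,\lambda^0)$ with $x^0>0$ and $y^0>0$. For $k=0,1,\dots$, compute $w^{k+1}$ as follows.

*Step 1.* Let $x^{k+1}$ be the positive solution of

$$f(x)-A^T[\lambda^k-H(Ax+By^k-b)]+P(x-x^k)+R\,\delta(x^k,x)=0.\tag{2.3}$$

*Step 2.* Let $y^{k+1}$ be the positive solution of

$$g(y)-B^T[\lambda^k-H(Ax^{k+1}+By-b)]+Q(y-y^k)+S\,\delta(y^k,y)=0.\tag{2.4}$$

*Step 3.* Set

$$\lambda^{k+1}=\lambda^k-H(Ax^{k+1}+By^{k+1}-b).\tag{2.5}$$

The method of [20] is the case of the logarithmic kernel with $P=R/\mu$, $Q=S/\mu$, and $\mu<1$.

*Remark 2.1.* Let $\mathcal W=\mathcal R^n_+\times\mathcal R^m_+\times\mathcal R^l$. As in [20], accuracy is measured by

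$$e(w)=\big(\min\{x,f(x)-A^T\lambda\},\ \min\{y,g(y)-B^T\lambda\},\ Ax+By-b\big).$$

Its zero set $\mathcal W^*$ in $\mathcal W$ consists of the solutions of the VI together with their multipliers. This set is nonempty because $\Omega$ is polyhedral.

*Remark 2.2.* The method is well defined. Denote the left side of (2.3) by $\mathcal T(x)$. This operator is strictly monotone, and it is maximal monotone by the sum theorem [15]. For $w^*\in\mathcal W^*$ and $\xi=x-x^*$, we have $\xi^T(f(x)-A^T\lambda^*)\ge0$. Therefore

$$\xi^T\mathcal T(x)\ge\|\xi\|^2_{P+A^THA}+\xi^T\big\{A^T[\lambda^*-\lambda^k+HB(y^k-y^*)]-P(x^k-x^*)\big\}+\xi^TR\,\delta(x^k,x).\tag{2.6}$$

The vector in braces lies in the range of $P+A^THA$, so the sum of the first two terms is bounded below. By (2.2), each summand of the last term is bounded below and tends to $+\infty$ with $x_i$. Thus $\xi^T\mathcal T(x)>0$ for large $\|x\|$.

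It follows that the zeros of $\mathcal T+\varepsilon(\cdot-x^*)$ stay bounded as $\varepsilon\downarrow0$. Any cluster point is a zero of $\mathcal T$, whose graph is closed. The same argument applies to (2.4).

*Remark 2.3.* For nonlinear mappings we use the following condition.

**(N)** *No nonzero $\xi\ge0$ satisfies $A\xi=0$ and $P\xi=0$, and no nonzero $\xi\ge0$ satisfies $B\xi=0$ and $Q\xi=0$.*

With $P=0$ and $Q=0$, it holds if $\Omega$ is bounded. It also holds if each of $A$ and $B$ either has full column rank or is a nonnegative matrix without zero columns. For arbitrary $A$ and $B$, it holds when $P$ and $Q$ are positive multiples of the all-ones matrices, which have rank one. It is weaker than positive definiteness of $P+A^THA$ and $Q+B^THB$, the customary condition for the semiproximal ADM; compare [8].

Write $\xi_-=\min\{\xi,0\}$. By compactness of the unit sphere, (N) yields a constant $c_0$ with

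$$\|\xi\|^2\le c_0\big(\|\xi\|_P^2+\|A\xi\|_H^2+\|\xi_-\|_R^2\big)\quad\forall\xi\in\mathcal R^n,\tag{2.7}$$

and likewise for $Q$, $B$, and $S$.

## 3. Some descent properties

Without a quadratic term, a coordinate close to zero can jump upward while $\delta$ stays small. We therefore work with the truncated increment

$$\tau(\alpha,\beta)=\begin{cases}\delta(\alpha,\beta),&\beta\ge\alpha,\\ \beta-\alpha,&\beta<\alpha.\end{cases}$$

Put $d=\beta-\alpha$, $p=\delta(\alpha,\beta)$, and $\tau=\tau(\alpha,\beta)$. By (2.2), these three numbers have the same sign, and

$$|\tau|=\min\{|p|,|d|\},\qquad \tau-\tau^2/\beta\le p\le\tau .\tag{3.1}$$

**Lemma 3.1.** *Let $\alpha,\beta,\gamma>0$. Let $d,p,\tau$ correspond to $(\alpha,\beta)$ and $d',p',\tau'$ to $(\beta,\gamma)$, and set $D=pd+p'd'-2pd'$. Then*

$$D\ge\tfrac34(\tau'-\tau)^2,\tag{3.2}$$

$$pd\le D+4\tau^2.\tag{3.3}$$

*Moreover, if $\varepsilon>0$, $D\le\varepsilon^2$, and $\max\{\beta,\gamma\}\ge8\varepsilon$, then*

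$$|p'-p|\le16\varepsilon,\qquad |p'|\le6|\tau'|+16\varepsilon.\tag{3.4}$$

*Proof.* By homogeneity, we may take $\beta=1$ in (3.2) and (3.3).

We begin with (3.2). If $dd'\le0$, then (3.1) gives $D\ge(|\tau|+|\tau'|)^2$. If $dd'>0$, both $D$ and $\tau'-\tau$ are integrals with respect to $\nu$. By Jensen's inequality, it suffices to treat a point mass at $s$. Put $\rho=1/\alpha$ and $h(t)=(1+s)(t-1)/(t+s)$, so that

$$p=\frac{h(\rho)}{\rho}=\frac{1+s}{\rho+s}\,d,\qquad p'=h(\gamma)=\frac{1+s}{\gamma+s}\,d'.$$

Suppose $d,d'>0$, that is, $\rho,\gamma>1$. Then

$$(1+s)D=(\gamma+s)(p'-p)^2-p^2(\gamma-\rho).$$

This proves (3.2) if $\gamma\le\rho$. Otherwise $p'-p$ is the sum of the positive numbers $h(\gamma)-h(\rho)$ and $p(\rho-1)$. Hence

$$(p'-p)^2\ge4p(\rho-1)\big(h(\gamma)-h(\rho)\big)=\frac{4\rho(1+s)p^2(\gamma-\rho)}{\gamma+s}\ge\frac{4p^2(\gamma-\rho)}{\gamma+s},$$

and (3.2) follows again.

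Suppose $d,d'<0$, that is, $\rho,\gamma<1$. Then

$$D=\frac{1+s}{\rho+s}\Big[(d'-d)^2-\frac{\gamma-\rho}{\gamma+s}\,d'^2\Big].$$

Only $\gamma>\rho$ needs attention, and in that case $(\gamma-\rho)/(\gamma+s)\le\alpha\gamma-1$. The identity $\gamma(d'-d)=(\alpha\gamma-1)+d'^2$ gives $(d'-d)^2\ge4(\alpha\gamma-1)d'^2$. This completes the proof of (3.2).

For (3.3), note that $pd-D=(2p-p')d'$, which is nonpositive if $dd'\le0$. If $d,d'<0$, then $|p|\le|d|+d^2$ and $|d'|<1$, so

$$(2p-p')d'\le2|d||d'|+2d^2-d'^2\le3\tau^2.$$

Let $d,d'>0$. If $p\ge1/4$, then $pd\le p\le4\tau^2$. If $p'\ge2p$, then $pd\le D$. In the remaining case $1-1/\gamma\le p'<1/2$. Thus $d'\le\gamma p'\le2p'$, and $(2p-p')d'\le2p^2$.

Finally, we prove (3.4). By (3.2), $|\tau'-\tau|\le2\varepsilon$, which settles the case $d,d'\ge0$.

If $d<0$ and $d'<-2\varepsilon$, then $|d|\le2|d'|<2\beta$, and so $|p|\le3|d|\le6|d'|$. The identity $D=(p'-p)d'+p(d-d')$ gives $|p'-p|\le13\varepsilon$, and (3.4) follows.

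In all other cases $|\tau|,|\tau'|\le4\varepsilon$. If $\min\{\beta,\gamma\}\ge4\varepsilon$, then (3.1) gives $|p|,|p'|\le8\varepsilon$. If not, then $|d'|>4\varepsilon$, which forces $d'>0>d$. Hence $p'=\tau'$ and $|p|\le D/(2d')\le\varepsilon$. ∎

Next, we write the method as a proximal iteration by shifting the index of $x$, as is done for the classical ADM in [6]. Set

$$u^k=(x^{k+1},y^k,z^k),\qquad z^k=\lambda^k-HAx^{k+1},\qquad d^k=u^k-u^{k-1},$$

$$\tilde F(x,y,z)=\begin{pmatrix}f(x)-A^Tz+A^TH(By-b)\\ g(y)-B^Tz-B^THAx\\ Ax+By-b\end{pmatrix}.$$

The linear terms added to $(f,g,0)$ form a skew-symmetric matrix, so $\tilde F$ is monotone. The solution set $\mathcal U^*$ of the VI for $\tilde F$ on $\mathcal W$ consists of the points $(x^*,y^*,\lambda^*-HAx^*)$ with $w^*\in\mathcal W^*$.

Let $N=n+m+l$ and

$$G_0=\operatorname{diag}(P,Q,H^{-1}),\qquad G_1=\operatorname{diag}(R,S,0),\qquad G=G_0+G_1 .$$

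The matrix $G$ is positive definite, and we write $\langle u,u'\rangle=u^TGu'$. For $i\le n+m$, let $r_i$ be the $i$th diagonal entry of $G_1$, and let $D_i^k$ be the number $D$ for the triple $(u_i^{k-1},u_i^k,u_i^{k+1})$. Let $\delta^k$ and $\tau^k$ have entries $\delta(u_i^{k-1},u_i^k)$ and $\tau(u_i^{k-1},u_i^k)$ for $i\le n+m$, and zero entries otherwise. For $k\ge1$, define

$$p^k=G_0d^k+G_1\delta^k,\qquad \pi^k=G_0d^k+G_1\tau^k,\qquad t^k=(G_0^{1/2}d^k,\,G_1^{1/2}\tau^k),\qquad \Psi_k=(p^k)^Td^k.$$

By (2.5), $d_z^k=-H(Ax^{k+1}+By^k-b)$. Thus (2.3)–(2.5) imply

$$\tilde F(u^k)+p^k=0,\qquad k\ge1.\tag{3.5}$$

Consequently, for all $j,k\ge1$ and $v\in\mathcal U^*$,

$$(u^k-u^j)^T(p^k-p^j)\le0,\qquad (u^k-v)^Tp^k\le0.\tag{3.6}$$

**Lemma 3.2.** *Put $\Delta_k=\Psi_k-\Psi_{k+1}$. For $j,k\ge1$ and $v\in\mathcal U^*$, we have*

$$\Delta_k\ge\|d^{k+1}-d^k\|_{G_0}^2+\sum_ir_iD_i^k\ge\tfrac12\|t^{k+1}-t^k\|^2,\tag{3.7}$$

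$$\|t^k\|^2\le(\pi^k)^Td^k\le\Psi_k\le4\|t^k\|^2+\Delta_k,\tag{3.8}$$

$$\langle d^k,u^k-v\rangle\le\|d^k\|_G^2,\qquad\langle d^k-d^j,u^k-u^j\rangle\le\|d^k\|_G^2+\|d^j\|_G^2,\tag{3.9}$$

$$\Psi_{k+1}\le\langle d^k,d^{k+1}\rangle+\|d^k\|_G^2,\qquad (u^k-v)^T\pi^k\le\Psi_k.\tag{3.10}$$

*Proof.* By (3.6), $\Psi_{k+1}\le(p^k)^Td^{k+1}$. Hence $\Delta_k\ge\Psi_k+\Psi_{k+1}-2(p^k)^Td^{k+1}$, which is the middle expression in (3.7). Now (3.7) and (3.8) follow from (3.1)–(3.3).

By (2.2), the vector $Gd^k-p^k$ is nonnegative, has zero $z$-part, and has scalar product at most $\|d^k\|_G^2$ with $u^k$. Therefore

$$(u-u^k)^Tp^k\le\langle u-u^k,d^k\rangle+\|d^k\|_G^2\quad\forall u\in\mathcal W.\tag{3.11}$$

Together with (3.6), this gives (3.9) and the first inequality of (3.10). In the same way, (3.1) gives $(u^k-v)^T(\pi^k-p^k)\le\|t^k\|^2$, which proves the second. ∎

The first inequality of (3.9) can be rewritten as

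$$\|u^k-v\|_G^2\le\|u^{k-1}-v\|_G^2+\|d^k\|_G^2.\tag{3.12}$$

The last term has the wrong sign for a Fejér argument. The next lemma provides the substitute.

**Lemma 3.3.** *For all integers $a,\ell\ge1$,*

$$\Psi_a\le\frac{8}{\ell^2}\|u^{a+\ell}-u^a\|_G^2+17\ell\,(\Psi_a-\Psi_{a+\ell}).\tag{3.13}$$

*Proof.* Let $\bar d=(u^{a+\ell}-u^a)/\ell$ and $\bar t=(G_0^{1/2}\bar d,G_1^{1/2}\bar d)$, so that $\|\bar t\|=\|\bar d\|_G$. Put $o_i=\sum_{k=a}^{a+\ell-1}|t_i^{k+1}-t_i^k|$. By (3.7) and the Cauchy–Schwarz inequality, $\|o\|^2\le2\ell(\Psi_a-\Psi_{a+\ell})$.

Suppose $|t_i^a|>o_i$. Then the numbers $t_i^k$ with $a<k\le a+\ell$ have a common sign and modulus at least $|t_i^a|-o_i$. Replacing $\tau^k$ by $d^k$ in $t^k$ preserves signs and does not decrease moduli. Averaging gives $|\bar t_i|\ge|t_i^a|-o_i$, and this inequality is trivial for the other indices $i$.

Hence $\|t^a\|\le\|\bar d\|_G+\|o\|$. Substitution in the last inequality of (3.8) proves (3.13). ∎

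Until the end of section 4, $C$ denotes constants that depend only on $A,B,H,P,Q,R,S$.

**Lemma 3.4.** *For $k\ge1$,*

$$\|e(w^{k+1})\|^2\le C\Psi_k.\tag{3.14}$$

*If (N) holds, there is also a constant $L\ge1$, depending only on the same matrices, such that*

$$\|d^{k+1}\|_G^2\le L\Psi_k\quad(k\ge1),\tag{3.15}$$

*and moreover*

$$\|w^{k+1}-w^*\|\le C\|w^k-w^*\|\quad(k\ge0,\ w^*\in\mathcal W^*).\tag{3.16}$$

*Proof.* Put $\chi_k=(p_y^k)^Td_y^k\ge0$. Since $D_i^k\ge0$, we have $2(d_y^{k+1})^T(p_y^{k+1}-p_y^k)\ge-\chi_k$. Also,

$$p_y^k=B^T\lambda^k-g(y^k),\qquad\lambda^{k+1}-\lambda^k=d_z^k-HBd_y^{k+1}.$$

Monotonicity of $g$ therefore gives $2\|Bd_y^{k+1}\|_H^2\le2(Bd_y^{k+1})^Td_z^k+\chi_k$, and so

$$\|Bd_y^{k+1}\|_H^2\le\|d_z^k\|_{H^{-1}}^2+\chi_k\le\Psi_k.\tag{3.17}$$

The expressions that enter $e(w^{k+1})$ are

$$\begin{aligned}f(x^{k+1})-A^T\lambda^{k+1}&=-p_x^k+A^THBd_y^{k+1},\\ g(y^{k+1})-B^T\lambda^{k+1}&=-p_y^{k+1},\\ Ax^{k+1}+By^{k+1}-b&=Bd_y^{k+1}-H^{-1}d_z^k.\end{aligned}$$

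For $r>0$, the scalars in (3.1) satisfy

$$|\min\{\beta,-rp\}|\le\max\{1,2r\}\,|\tau|.\tag{3.18}$$

Indeed, $p=\tau$ if $d\ge0$. If $d<0$, then either $\beta\le|\tau|$ or $|p|\le2|\tau|$. Since the minimum is Lipschitz continuous, (3.8), (3.17), and (3.18) yield (3.14).

Now assume (N). We have $Ad_x^{k+1}=-Bd_y^{k+1}-H^{-1}(d_z^{k+1}-d_z^k)$, so (3.7) and (3.17) give $\|Ad_x^{k+1}\|_H^2\le4\Psi_k$. Moreover,

$$\|d^{k+1}\|_{G_0}^2+\|d_-^{k+1}\|_{G_1}^2\le\|t^{k+1}\|^2\le\Psi_k.$$

Applying (2.7) to both blocks proves (3.15).

For (3.16), let $c\ge0$ be a scalar. The lower bound in (2.2) for $\beta\ge c$, and the upper bound for $\beta<c$, give

$$(\beta-c)\,\delta(\alpha,\beta)\ge(\beta-c)_-^2-|\alpha-c||\beta-c|-(\alpha-c)^2.$$

Insert this in (2.6) at $x=x^{k+1}$ and use (2.7). With $\xi=x^{k+1}-x^*$, we obtain

$$\|\xi\|^2\le C\big(\|\xi\|\,\|w^k-w^*\|+\|w^k-w^*\|^2\big).$$

Thus $\|\xi\|\le C\|w^k-w^*\|$. The same argument bounds $y^{k+1}-y^*$, and (2.5) then bounds $\lambda^{k+1}-\lambda^*$. ∎

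## 4. Convergence

The following lemma is the main step.

**Lemma 4.1.** *Suppose (3.15) holds. There is a constant $c$, depending only on $L$, such that*

$$\sum_{k\ge2}\Psi_k\le \exp(cN)\big(\|u^2-v\|_G^2+\Psi_2\big)\quad\forall v\in\mathcal U^*.\tag{4.1}$$

*Proof.* All lengths and angles in this proof refer to $G$. We may assume $\Psi_2>0$. Fix a last index $K$, and put $T_*=3000L$ and $\theta=1-1/(50000L)$.

*Stages.* For $j\ge0$, let $\sigma_j=(\theta^j\Psi_2)^{1/2}$, and define stage $j$ by

$$I_j=\{k\mid 2\le k\le K,\ \theta\sigma_j^2<\Psi_k\le\sigma_j^2\}.$$

This is a possibly empty interval of integers, since $\Psi_k$ is nonincreasing. Let $T_j$ be its cardinality, and let $I_j'$ be $I_j$ without its first element. Set

$$E_j=T_j\sigma_j^2,\qquad V_{-1}=\|u^2-v\|^2+2T_*\Psi_2,\qquad V_j=V_{j-1}+E_j,$$

$$\varepsilon_j=E_j/V_j,\qquad \rho_j=\sqrt{LV_j}.$$

By (3.12) and (3.15),

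$$\|u^k-v\|\le\rho_j\quad(k\in I_0\cup\dots\cup I_j),\qquad\|d^k\|\le\sqrt L\,\sigma_j\quad(k\in I_j').\tag{4.2}$$

We shall prove that $\varepsilon_j\le1/2$ and $\sum_j\varepsilon_j\le c'N$, where $c'$ depends only on $L$. Since

$$\log(V_j/V_{j-1})=-\log(1-\varepsilon_j)\le2\varepsilon_j,$$

this bounds $\sum_jE_j$ independently of $K$ and proves (4.1).

Call a stage *long* if $T_j\ge T_*$. Every other stage has $\varepsilon_j\le\theta^j/2$, so only long stages need attention.

*Chords of a long stage.* Let $\ell=\lceil12\sqrt{LT_j}\,\rceil$. Then $\ell\le13\sqrt{LT_j}\le T_j/4$. Hence $I_j'$ contains $\lfloor(T_j-2)/\ell\rfloor\ge T_j/(2\ell)$ consecutive intervals $[a,a+\ell]$ that overlap only at their endpoints.

The total decrease of $\Psi$ within the stage is at most $(1-\theta)\sigma_j^2$. So at least half of these intervals satisfy

$$17\ell(\Psi_a-\Psi_{a+\ell})\le68(1-\theta)\sigma_j^2\,\ell^2/T_j\le\sigma_j^2/4.$$

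We call the corresponding vectors $h=u^{a+\ell}-u^a$ the *chords* of the stage. Since $\Psi_a\ge3\sigma_j^2/4$, Lemma 3.3 gives

$$\|h\|\ge\frac{\ell\sigma_j}{4}\ge3\rho_j\sqrt{\varepsilon_j},\qquad\sum_h\|h\|\ge\frac{T_j\sigma_j}{16}.\tag{4.3}$$

Because $\|h\|\le2\rho_j$, it follows that $\varepsilon_j\le4/9$.

*Chords of different stages.* Let $j<j'$ be long stages, $k\in I_j'$, and $i\in I_{j'}'$. By (3.9),

$$\gamma_k:=\|d^k\|^2-\langle d^k,u^k-v\rangle=\tfrac12\big(\|d^k\|^2+\|u^{k-1}-v\|^2-\|u^k-v\|^2\big)$$

is nonnegative. By (4.2), its sum over $I_j'$ is at most $\rho_j^2$. The second inequality of (3.9) gives

$$\langle d^k,v-u^i\rangle\le\langle d^i,u^k-u^i\rangle+\|d^i\|^2+\gamma_k\le2\sqrt L\,\sigma_{j'}\rho_{j'}+L\sigma_j^2+\gamma_k.$$

The right side is nonnegative. Thus the positive parts of the numbers $\langle d^k,v-u^i\rangle$, $k\in I_j'$, sum to at most $2\sqrt L\,T_j\sigma_{j'}\rho_{j'}+2\rho_j^2$. Their signed sum telescopes and has modulus at most $2\rho_j\rho_{j'}$. Therefore

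$$\sum_{k\in I_j'}|\langle d^k,v-u^i\rangle|\le\big(4\sqrt L\,T_j\sigma_{j'}+6\rho_j\big)\rho_{j'}.$$

Apply this bound to both endpoints of a chord $h'$ of stage $j'$. The chords $h$ of stage $j$ are sums over disjoint sets of steps, so (4.3) yields

$$\sum_h\|h\|\,|\cos(h,h')|\le\big(3\sqrt L\,T_j\sigma_{j'}+4\rho_j\big)/\sqrt{\varepsilon_{j'}}.$$

Moreover, $\rho_j/(T_j\sigma_j)=\sqrt L\,\sigma_j/(\varepsilon_j\sqrt{V_j})\le\sqrt L\,\theta^{j/2}/\varepsilon_j$. If $\varepsilon_j$ and $\varepsilon_{j'}$ are both at least $\varepsilon\in(0,1)$, we conclude that

$$\frac{\sum_h\|h\|\,|\cos(h,h')|}{\sum_h\|h\|}\le64\sqrt L\,\varepsilon^{-3/2}\big(\theta^{(j'-j)/2}+\theta^{j/2}\big).\tag{4.4}$$

*Counting.* Let $\Lambda=\Lambda(\varepsilon)$ be the least integer with $\theta^{\Lambda/2}\le\varepsilon^{3/2}/(1024\sqrt L)$. We claim that at most $2N\Lambda$ long stages have $\varepsilon_j\ge\varepsilon$.

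Otherwise, we can select such stages $j_0<\dots<j_N$ with $j_0\ge N\Lambda$ and gaps of at least $\Lambda$. For $j=j_i$ and $j'=j_{i'}$ with $i<i'$, the right side of (4.4) is then at most $8^{-(i'-i)}$.

Choose any chord $h_N$ of stage $j_N$, and proceed backward. Given $h_{i+1},\dots,h_N$, averaging with the weights in (4.4) produces a chord $h_i$ of stage $j_i$ with

$$\sum_{i'>i}4^{i'-i}|\cos(h_i,h_{i'})|\le\sum_{i'>i}2^{-(i'-i)}<1.$$

The Gram matrix of the normalized vectors $h_0,\dots,h_N$ has unit diagonal, and its other entries have modulus at most $4^{-|i-i'|}$. It is strictly diagonally dominant. We have thus found $N+1$ linearly independent vectors in $\mathcal R^N$, and this contradiction proves the claim.

Finally,

$$\sum_{j\text{ long}}\varepsilon_j=\int_0^1\#\{j\text{ long}\mid\varepsilon_j\ge\varepsilon\}\,d\varepsilon\le2N\int_0^1\Lambda(\varepsilon)\,d\varepsilon.$$

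The last integral is finite and depends only on $L$. ∎

**Theorem 4.2.** *Assume (N), which holds for all $P$ and $Q$ when $\Omega$ is bounded. Then the sequence generated by (2.3)–(2.5) converges to a point of $\mathcal W^*$, and $\|e(w^k)\|=o(1/\sqrt k)$. Moreover, there is a constant $C$, depending only on $A,B,H,P,Q,R,S$, such that for all $w^*\in\mathcal W^*$,*

$$\|w^k-w^*\|\le C\|w^0-w^*\|\quad(k\ge0),\tag{4.5}$$

$$\|e(w^k)\|\le\frac{C\|w^0-w^*\|}{\sqrt k}\quad(k\ge3).\tag{4.6}$$

*Proof.* Let $v\in\mathcal U^*$ correspond to $w^*$. By (3.16), the points $u^0,u^1,u^2$ lie within $C\|w^0-w^*\|$ of $v$. Then (3.10) gives $\Psi_2\le C\|w^0-w^*\|^2$. Lemma 4.1 and (3.15) now imply

$$\sum_{k\ge2}\Psi_k+\sum_{k\ge1}\|d^k\|_G^2\le C\|w^0-w^*\|^2.$$

For $k\ge1$, the vector $w^k-w^*$ is a fixed linear function of $u^{k-1}-v$ and $u^k-v$. Hence (3.12) proves (4.5).

The sequence $\Psi_k$ is nonincreasing and summable. Thus $(k-1)\Psi_k\le C\|w^0-w^*\|^2$ and $k\Psi_k\to0$, and both residual estimates follow from (3.14).

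By (4.5), a subsequence $w^{k_j}$ converges to some $w^\infty$. Continuity of $e$ gives $w^\infty\in\mathcal W^*$. Applying (4.5) with initial point $w^{k_j}$ and solution $w^\infty$ shows that the whole sequence converges. ∎

Condition (N) cannot be weakened in (4.5).

**Theorem 4.3.** *Let $A\ne0$ and $B\ne0$, and suppose (N) fails. Then the ratio $\operatorname{dist}(w^1,\mathcal W^*)/\operatorname{dist}(w^0,\mathcal W^*)$ is unbounded over all initial points and all solvable problems with these matrices and affine monotone $f$ and $g$.*

*Proof.* Suppose first that $A\xi=0$ and $P\xi=0$ for some nonzero $\xi\ge0$. Choose $\zeta>0$ with $A\zeta\ne0$, and then $\lambda^0$ with

$$(\lambda^0)^TA\zeta>\|\zeta\|^2_{P+A^THA}.$$

Let $\mathbf 1$ denote a vector of ones. Take $g=0$, $b=B\mathbf 1$, $y^0=\mathbf 1$, and $x^0=\eta\mathbf 1$ with $0<\eta<1$. For $T>0$, put

$$\hat x=\zeta+T\xi,\qquad q=A^T(\lambda^0-HA\hat x)-P(\hat x-x^0)-R\,\delta(x^0,\hat x).$$

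By dominated convergence in (2.1), $\delta(x^0,\hat x)\to0$ as $\eta\downarrow0$. So $\hat x^Tq>0$ for small $\eta$, and

$$f(x)=\|\hat x\|^{-2}\big[q\hat x^T-\hat xq^T+(\hat x^Tq)I\big]x$$

is strongly monotone. Since $f(\hat x)=q$, Step 1 gives $x^1=\hat x$.

The point $(0,\mathbf 1,0)$ belongs to $\mathcal W^*$, and strong monotonicity forces $x=0$ at every solution. Thus $\operatorname{dist}(w^1,\mathcal W^*)\ge T\|\xi\|$, while $\operatorname{dist}(w^0,\mathcal W^*)$ is bounded independently of $T$.

If (N) fails for the second block, choose $\xi,\zeta,\lambda^0$ in the same way for $B$ and $Q$. Take $b=A\mathbf 1$, $x^0=\mathbf 1$, $y^0=\eta\mathbf 1$, and $f(x)=(x-\mathbf 1)/\eta$. Multiplying (2.3) by $x^1-\mathbf 1$ gives

$$\|x^1-\mathbf 1\|\le\eta\|A^T(\lambda^0-HBy^0)\|.$$

Hence $Ax^1-b\to0$ as $\eta\downarrow0$. The construction above therefore applies to $g$ in (2.4), with the solution $(\mathbf 1,0,0)$. ∎

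The same lemmas apply to the proximal point method without decomposition.

**Corollary 4.4.** *Let $X=\{x\mid Ex\le c\}$ be bounded, let $Ex^0<c$, and let $F$ be continuous and monotone on $X$. For every positive diagonal matrix $R$, the strictly feasible points defined by*

$$F(x^k)=E^TR\,\delta(c-Ex^{k-1},\,c-Ex^k)$$

*converge to a solution of the VI for $F$ on $X$.*

*Proof.* Each step asks for the zero of a strictly monotone, maximal monotone operator with bounded domain, so it is well defined. The VI has a solution $x^*$ because $X$ is compact.

Put $u^k=c-Ex^k$, $v=c-Ex^*$, $G_0=0$, and $G_1=R$. Then $F(x^k)=E^Tp^k$, and (3.6) holds. Lemmas 3.2 and 3.3 use only (3.6) and the definition of $p^k$, so they remain valid with $\mathcal W$ replaced by the orthant.

Since $X$ is bounded, the range of $E$ contains no nonzero nonnegative vector. Hence $\|d^k\|_R^2\le L\|d^k_-\|_R^2\le L\Psi_k$ for some $L\ge1$. This implies (3.15), and Lemma 4.1 gives $\sum_k\|d^k\|_R^2<\infty$.

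For $x\in X$ and $u=c-Ex$, (3.11) yields

$$(x-x^k)^TF(x^k)=(u^k-u)^Tp^k\ge\langle u^k-u,d^k\rangle-\|d^k\|_R^2\to0.$$

So every cluster point is a solution. Applying (3.12) at a cluster point proves convergence. ∎

## 5. The affine case

By Theorem 4.3, a single step can be very long when (N) fails. For affine mappings, which include those of linear and convex quadratic programs, such steps do not prevent convergence.

We use the error bound of [14]; see also [12]. For a solvable affine VI with mapping $\tilde F$ on a polyhedron $\mathcal W$, there are $\kappa,\epsilon>0$ such that

$$\operatorname{dist}(u,\mathcal U^*)\le\kappa\,\|u-\operatorname{proj}_{\mathcal W}(u-\tilde F(u))\|\tag{5.1}$$

whenever $u\in\mathcal W$ and the norm on the right is at most $\epsilon$.

**Theorem 5.1.** *Let $f$ and $g$ be affine and monotone. For arbitrary $A$ and $B$ and all positive semidefinite $P$ and $Q$, the sequence generated by (2.3)–(2.5) converges R-linearly to a point of $\mathcal W^*$.*

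*Proof.* Write $\tilde F(u)=Mu+q$. Since $M+M^T$ is positive semidefinite,

$$\omega^TM\omega=0\quad\Longrightarrow\quad M^T\omega=-M\omega.\tag{5.2}$$

*Part 1: $\Psi_k\to0$.* The symbols $O(1)$ and $o(1)$ refer to $k\to\infty$. By (3.7) and (3.8), the vectors $G_0d^k$, $\tau^k$, and $\pi^k$ are bounded, and $G_0(d^k-d^{k-1})\to0$. There are also positive numbers $\varepsilon_k\to0$ with $D_i^{k-1},D_i^k\le\varepsilon_k^2$ for all $i$.

For $k\ge2$, let

$$I=\{i\le n+m\mid\max\{u_i^{k-1},u_i^k\}<8\varepsilon_k\},$$

and let $J$ contain the remaining indices in $\{1,\dots,N\}$. By (3.4) and (3.5),

$$p_J^k=O(1),\qquad (Md^k)_J=(p^{k-1}-p^k)_J=o(1),\qquad d_I^k=o(1).$$

There are finitely many index sets. Projecting $d_J^k$ on the kernel of $M_{JJ}$ therefore gives a vector $\omega$ with

$$\omega_I=0,\qquad(M\omega)_J=0,\qquad d^k-\omega=o(1).$$

By (3.3), $(p_I^k)^Td_I^k=o(1)$. Using (3.5) and (5.2), we obtain

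$$\begin{aligned}\Psi_k&=(p^k)^T\omega+o(1)=-q^T\omega+(u_I^k)^T(M\omega)_I+o(1)\\&=-q^Td^k+(u_I^k)^T(p^{k-1}-p^k)_I+o(1).\end{aligned}$$

Here $u_I^k=o(1)$, and $p^{k-1}\le\pi^{k-1}$ componentwise. For $i\in I$, (2.2) gives $-u_i^k\delta_i^k\le(u_i^{k-1})^2=o(1)$. Hence

$$\Psi_k\le q^Tu^{k-1}-q^Tu^k+o(1).\tag{5.3}$$

We next show that $q^Tu^k$ is bounded below. Since $p^k\le\pi^k$ and $p_J^k=O(1)$, there is a constant $K$ such that each $u^k$, $k\ge2$, lies in one of the finitely many polyhedra

$$\{u\in\mathcal W\mid u_I\le K\mathbf 1,\ (Mu)_I\ge-K\mathbf 1,\ \|(Mu)_J\|_\infty\le K\}.$$

A recession direction $\omega$ of such a polyhedron satisfies $\omega\in\mathcal W$, $\omega_I=0$, $(M\omega)_I\ge0$, and $(M\omega)_J=0$. For $v\in\mathcal U^*$, (5.2) gives

$$q^T\omega=\tilde F(v)^T\omega+v^TM\omega\ge0.$$

Thus $q^Tu$ is bounded below on each polyhedron. Averaging (5.3) over $k$ now shows that the nonincreasing sequence $\Psi_k$ tends to zero.

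*Part 2: $\Psi_k$ decreases geometrically.* If some $\Psi_k$ vanishes, then $p^k=0$ and the sequence is stationary at a solution from then on. Assume that this does not happen. By (3.5), (3.18), (5.1), and Part 1,

$$\operatorname{dist}(u^k,\mathcal U^*)=O(\sqrt{\Psi_k}).\tag{5.4}$$

Fix a large $k$ and put $\sigma=\sqrt{\Psi_k}$. There is a constant $c_1\ge1$, independent of $k$, such that for $j\ge k$ and $i\le n+m$,

$$\|d_z^j\|\le c_1\sigma,\qquad d_i^j\ge-c_1\sigma,\qquad d_i^j\le c_1\sigma\ \text{ if }u_i^{j-1}\ge\sigma.\tag{5.5}$$

The first two bounds follow from (3.8). For the third, (2.2) gives $r_i(d_i^j)^2\le\sigma^2(1+d_i^j/u_i^{j-1})$ when $d_i^j>0$.

Let $\ell$ be a positive integer and $T=(N+1)\ell$. Suppose a coordinate $i\le n+m$ increases by more than $(c_1T+1)\sigma$ at a step in $(k,k+T]$. By (5.5), it then stays above $\sigma$ until time $k+T$, so it makes no second such step. Consequently, one of the $N+1$ consecutive blocks $(a,a+\ell]$ of this interval satisfies

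$$\|d^j\|_\infty\le(c_1T+1)\sigma\qquad(a<j\le a+\ell).$$

Take $v\in\mathcal U^*$ nearest to $u^a$. By (3.10) and (5.4),

$$(\pi^{a+\ell})^T(u^{a+\ell}-u^a)\le\Psi_{a+\ell}+\|\pi^{a+\ell}\|\,\|v-u^a\|\le c_2\sigma^2,\tag{5.6}$$

where $c_2$ is independent of $k$ and $\ell$.

Suppose now that $\Psi_{k+T+1}\ge(1-\eta)\sigma^2$, where $0<\eta\le1/2$. For $j$ in the block, (3.8) gives $(\pi^j)^Td^j\ge\Psi_{j+1}/4\ge\sigma^2/8$. By (3.7), $\|t^{a+\ell}-t^j\|\le\sqrt{2\ell\eta}\,\sigma$. Since $\pi^j$ is a fixed linear image of $t^j$, we obtain

$$(\pi^{a+\ell})^T(u^{a+\ell}-u^a)=\sum_{j=a+1}^{a+\ell}\big[(\pi^j)^Td^j+(\pi^{a+\ell}-\pi^j)^Td^j\big]\ge\Big(\frac\ell8-c_3(\ell)\sqrt\eta\Big)\sigma^2,$$

with $c_3(\ell)$ independent of $k$ and $\eta$. This contradicts (5.6) if we first fix $\ell>8c_2$ and then take $\eta$ small. With these choices, $\Psi_{k+T+1}\le(1-\eta)\Psi_k$ for all large $k$. Hence $\sqrt{\Psi_k}=O(\vartheta^k)$ for some $\vartheta\in(0,1)$.

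*Part 3: the iterates.* By (5.5) with $j=k$, the sequence $z^k$ converges R-linearly. The downward steps of every other coordinate are $O(\vartheta^k)$, so each such coordinate has a limit in $[0,\infty]$.

If the limit is zero, $u_i^k$ is at most the sum of the remaining downward steps, which is $O(\vartheta^k)$. Otherwise $u_i^{k-1}\ge\sqrt{\Psi_k}$ for large $k$, and (5.5) gives $|d_i^k|=O(\vartheta^k)$. Thus $u^k$, and with it $w^k$, converges R-linearly. By (3.14), the limit of $w^k$ belongs to $\mathcal W^*$. ∎

## 6. Conclusions

For monotone VIs of the form (1.1)–(1.2) with a bounded feasible set or with affine mappings, the logarithmic term alone turns the ADM subproblems into equations and preserves convergence. For nonzero constraint matrices, uniform stability requires exactly enough quadratic regularization to remove their nonnegative null vectors, and terms of rank one always suffice.

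The analysis assumes constant parameters and exact subproblem solutions. The constant obtained in Lemma 4.1 grows exponentially with the dimension, and we do not claim that it is optimal. We make no convergence claim for nonlinear mappings when (N) fails.
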